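\documentclass[12pt]{article}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\cqd}{\hfill\rule{2mm}{2mm}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bu}{\mathbf{u}}
\newtheorem{teor}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]

\title{The transition matrix of a NAR process with Markov-switching:\\ root-$n$ estimation without smoothness of the regression functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a non-linear autoregressive process with Markov switching in which the chain is hidden and both the regression functions and the noise density are unknown. We ask how regular the regression functions must be for the transition matrix to be estimable at the parametric rate. The answer is that they need only be measurable. We assume stability, a smooth noise density and non-degeneracy conditions. For Gaussian noise the latter say that the transition matrix is invertible and that the curves are distinct and not parallel. We construct an estimator that is $\sqrt n$-consistent and, given a negligible pilot sample, asymptotically normal. This holds uniformly over fixed neighbourhoods of the model and yields confidence intervals. On the same neighbourhoods, neither the regression functions nor the noise variance has a uniformly consistent estimator.
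\end{abstract}

\section{Introduction}

\subsection{Overview of the literature}

This paper concerns the Markov switching non-linear autoregressive (MS-NAR) process
\begin{equation}\label{model}
Y_k=r_{X_k}(Y_{k-1})+e_k .
\end{equation}
Here $\{X_k\}$ is a hidden Markov chain on $\{1,\dots,m\}$ with transition matrix $A=(a_{ij})$, and the $e_k$ are i.i.d.\ with density $\Phi$. Since Hamilton \cite{Ham}, the entries of $A$, which determine how long the regimes last, have been among the main quantities reported in applications. We study their estimation when $r_1,\dots,r_m$ and $\Phi$ are unknown.

For parametric $r_i$ and $\Phi$, the maximum likelihood estimator is asymptotically normal \cite{DMR,KS}. For non-parametric hidden Markov models without autoregression, $A$ is also estimable at the rate $n^{-1/2}$ \cite{GR}, and Moss and Rousseau \cite{MR} obtain efficient estimators. Following \cite{GRV}, they use the fact that binning the observations gives a correctly specified parametric model. This fails for \eqref{model}, because the pair $(X_k,Y_k)$ is in general no longer Markov once $Y_k$ is binned.

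With autoregression, non-parametric identification was established by Hu and Shum \cite{HS} and by Higgins and Jochmans \cite{HJ}; see also \cite{FRR17,BWL,BM}. Ferm\'in, R\'ios and Rodr\'iguez \cite{FRR17,FRR26} estimate twice differentiable $r_i$ with a restoration-estimation algorithm, and estimate $A$ by counting the transitions of a restored path. The central limit theorems of \cite{FRR26} concern the regression estimator with an observed chain, and the iterations of the algorithm on a fixed sample. Convergence of the estimated matrix is stated in \cite[Remark 3.3]{FRR26}, without a rate. In the simulation reported there, diagonal entries equal to $0.95$ are estimated by $0.91$, $0.87$ and $0.88$, whereas the standard error with an observed chain would be about $0.007$. This raises the question whether the error in the curves must be passed on to $A$. We know of no published rate for $A$ in the non-parametric model \eqref{model}, even for smooth $r_i$.

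Other semiparametric problems suggest a smoothness threshold. The usual sufficient condition for root-$n$ inference is that the nuisance functions be estimated faster than $n^{-1/4}$ \cite{DML}. In regression with random design, the noise variance is root-$n$ estimable over a H\"older class of regression functions exactly when the exponent is at least $1/4$ \cite{SGWH}.

\subsection{Contributions}

We show that there is no threshold for $A$. Theorem \ref{main} gives the rate $n^{-1/2}$, which is the rate for an observed chain, together with a normal approximation. Both are uniform over neighbourhoods in which the $r_i$ are only measurable. Corollary \ref{ci} gives confidence intervals. Theorem \ref{neg} shows that on these neighbourhoods the $r_i$ and the noise variance cannot be estimated uniformly at any rate.

The reason is that the transition density $\Phi(y'-r_i(y))$ is rough in $y$ but smooth in $y'$. What the past says about the regime, given $Y_0=y$, is therefore smooth in $y$. Only what the future says is rough. We write linear equations in which the rough functions occur only as coefficients. They are then needed only through their integrals against piecewise polynomials, and are never approximated.

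Several ingredients are borrowed. The diagonal structure behind \eqref{inter} is the one used for identification in \cite{HS,HJ}. The kernel $M$ below is an observable operator in the sense of spectral learning, whose link with instrumental variables is explained in \cite{HDG}. Local polynomial instrumental regression is studied in \cite{CDXW}, with a smooth first stage. Diagonalising through an approximate commutant is due, for matrices, to Maehara and Murota \cite{MM}. Equation \eqref{idem} is a tensor eigenvector equation as in \cite{AGHKT}. What is new is that these steps can be arranged so that no regularity of $r$ enters the bias, and that the resulting linear problem has a spectral gap uniformly in the resolution.

Section \ref{prel} gives the conditions and the population identities. Section \ref{res} defines the estimator and states the results. Section \ref{disc} discusses their limits, and Section \ref{proofs} contains the proofs.

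\section{Preliminary}\label{prel}

The number of states $m\ge2$ is known. Write $\psi=(A,r,\Phi)$ and $q_j(y,y')=\Phi(y'-r_j(y))$. The pair $Z_k=(X_k,Y_k)$ is a Markov chain whose kernel $\mathsf K$ has density $a_{ij}q_j(y,y')$. We take it stationary, and observe $Y_{0:n}=(Y_0,\dots,Y_n)$.

The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, Lebesgue measure or cardinality. The symbol $\|\cdot\|$ denotes the $L^2$ norm or the associated operator norm. The canonical basis of $\R^m$ is $\bu_1,\dots,\bu_m$, and $\mathbf 1=\sum_i\bu_i$.

\subsection{Stability and mixing}

\begin{enumerate}
\item[\bf E1] $A$ is irreducible and aperiodic, with invariant law $\mu$.
\item[\bf E2] The $r_i$ are Borel functions with $|r_i(y)|\le\rho_i|y|+b_i$, where $\rho_i>0$ and $\sum_i\mu_i\log\rho_i<0$.
\item[\bf E3] The noise is integrable and centred. Its density $\Phi$ is positive and of class $C^3$, and $\Phi,\Phi',\Phi'',\Phi'''$ are bounded.
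\end{enumerate}

Fix $\psi^\circ=(A^\circ,r^\circ,\Phi^\circ)$ satisfying E1--E3. Fix a constant $c_0$ that exceeds by at least $1$ the $b_i$, the first absolute moment of $\Phi^\circ$ and the four bounds in E3. Let $\Psi_\epsilon$ be the set of all $\psi$, with $A$ stochastic, $r_i$ Borel and $\Phi$ a centred $C^3$ density, such that
$$
|r_i(y)|\le\rho_i|y|+c_0,\qquad \int|e|\Phi(e)\,de\le c_0,\qquad \max_{0\le l\le3}\|\Phi^{(l)}\|_\infty\le c_0,
$$
$$
d(\psi,\psi^\circ):=|A-A^\circ|+\|\Phi-\Phi^\circ\|_\infty+\sum_i\int\min(1,|r_i-r_i^\circ|)\,e^{-|y|}\,dy\le\epsilon .
$$
In particular $\Psi_\epsilon$ contains every uniformly small Borel perturbation of $r^\circ$.

\begin{lema}\label{mix}
For small $\epsilon$ there are $c<\infty$ and $\zeta,s\in(0,1)$ such that every $\psi\in\Psi_\epsilon$ has a unique invariant law $\pi$, with
$$
\|\mathsf K^k((i,y),\cdot)-\pi\|_{TV}\le c\,\zeta^k(1+|y|^s),\qquad \E|Y_0|^s\le c .
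$$
Hence the $\beta$-mixing coefficients of $\{Z_k\}$ are $O(\zeta^k)$ uniformly on $\Psi_\epsilon$. For fixed $k$, the law of $Z_{0:k}$ under $\psi$ tends in total variation to its law under $\psi^\circ$ as $d(\psi,\psi^\circ)\to0$.
\end{lema}

\subsection{Probability densities}

Choose centres $\omega_2,\dots,\omega_m\in\R^{m-1}$ and $\omega'_1,\dots,\omega'_m\in\R$, and call their collection $\omega$. Define column vectors $F_k,G_k\in\R^m$, which depend on the past and on the future, by
$$
F_{k,1}=1,\qquad F_{k,a}=e^{-|Y_{k-m+1:k-1}-\omega_a|^2}\quad(a\ge2),\qquad G_{k,a}=e^{-(Y_{k+1}-\omega'_a)^2}.
$$
Introduce the $m\times m$ matrices $D(y,y')=\operatorname{diag}(q_j(y,y'))$ and
$$
\Pi(y)_{ai}=\E\big[F_{0,a}\,\ind_{\{X_0=i\}}\,\Phi(y-r_i(Y_{-1}))\big],\qquad V(y)_{ja}=\int e^{-(x-\omega'_a)^2}q_j(y,x)\,dx .
$$
The entries of $\Pi$ and their first three derivatives are bounded by $c_0$, whatever $r$ is. The matrix $V$ is bounded, but in general only measurable. By the Markov property, the measures $\E[F_0;Y_0\in dy]$, $\E[F_0G_0^T;Y_0\in dy]$ and $\E[F_0G_1^T;Y_0\in dy,Y_1\in dy']$ have the densities
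\begin{equation}\label{dens}
p(y)=\Pi(y)\mathbf 1,\qquad T(y)=\Pi(y)AV(y),\qquad N(y,y')=\Pi(y)AD(y,y')AV(y').
\end{equation}

\subsection{Identifiability}

Let $C$ be a compact interval. After an affine change of variable, $C=[0,1]$. A function \emph{factors} on $S\times S'$ if it equals a product $u(y)v(y')$ almost everywhere there. Fix $\kappa\in(0,1)$.

\begin{enumerate}
\item[\bf I1] $A$ is invertible.
\item[\bf I2] For $i\ne j$, $r_i\neq r_j$ almost everywhere on $C$.
\item[\bf F1] For $i\ne j$, the ratio $q_i/q_j$ factors on no set $S\times S'\subset C^2$ with $|S|\ge\kappa$ and $|S'|>0$.
\end{enumerate}
Conditions I1 and I2 come from \cite{FRR17,FRR26}. Condition F1 plays the role of the distinct eigenvalue assumption of \cite{HS}. The curves may cross.

\begin{rem}\label{examples}
For $\mathcal N(0,\sigma^2)$ noise,
$$
\sigma^2\log(q_i/q_j)(y,y')=y'\,(r_i-r_j)(y)-\tfrac12(r_i^2-r_j^2)(y).
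$$
So F1 says that every level set of $r_i-r_j$ in $C$ has measure less than $\kappa$. This holds for $\kappa$ close to $1$ as soon as no difference $r_i-r_j$ is a.e.\ constant on $C$. In the three-state example of \cite[Section 4]{FRR26} the differences are analytic and non-constant, and all our conditions hold for every $C$ and $\kappa$.

For Student noise, a power of $q_i/q_j$ is a rational function of $y'$. Under I2 its zeros and poles determine $r_i(y)$ and $r_j(y)$. So F1 holds for $\kappa$ close to $1$ unless two of the $r_i$ are a.e.\ constant on $C$.
\end{rem}

No separate rank condition is needed.

\begin{lema}\label{rank}
Assume E1--E3, I1--I2 and F1. For Lebesgue almost every $\omega$, the matrix $T(y)$ is invertible for almost every $y\in C$.
\end{lema}

Where $\Pi$ is invertible, put
$$
M(y,y')=\Pi(y)AD(y,y')\Pi(y')^{-1},\qquad P_i=\Pi A\,\bu_i\bu_i^T(\Pi A)^{-1},\qquad Q_i=\Pi\,\bu_i\bu_i^T\,\Pi^{-1}.
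$$
Since $D$ is diagonal and $A^{-1}\mathbf 1=\mathbf 1$, we have
\begin{align}
N(y,y')&=M(y,y')T(y'),\label{iv}\\
P_i(y)M(y,y')&=M(y,y')Q_i(y'),\label{inter}\\
\int_S\bu_1^TQ_iP_j\,p\,dy&=a_{ij}\,\Prob(X_0=i,\,Y_0\in S),\label{count}
\end{align}
the last for any Borel set $S$ on which $\Pi$ is invertible. The unknowns $M(y,\cdot)$ in \eqref{iv} and $P_i,Q_i$ in \eqref{inter} are three times differentiable. The coefficients $T$ and $M(\cdot,y')$ need not be continuous.

\section{Main results}\label{res}

\subsection{The estimator}

Divide $C$ into cells of length $h=1/\lceil n^{1/5}\rceil$. Let $B_d$ be the orthogonal projection onto the functions that are polynomials of degree at most $d$ on each cell. On functions of $(y,y')$, $B_d$ acts on $y$ and $B'_d$ acts on $y'$. In a product with a function of $(y,y')$, a left factor is evaluated at $y$ and a right factor at $y'$, as in \eqref{inter}.

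Let $\Omega$ be the kernel of $B_4$, extended by zero outside $C^2$. For an interval of indices $\mathcal K$, define
$$
\hat p(y)=\frac1{|\mathcal K|}\sum_{k\in\mathcal K}\Omega(y,Y_k)F_k,\qquad
\hat T(y)=\frac1{|\mathcal K|}\sum_{k\in\mathcal K}\Omega(y,Y_k)F_kG_k^T,
$$
$$
\hat N(y,y')=\frac1{|\mathcal K|}\sum_{k\in\mathcal K}\Omega(y,Y_k)\,\Omega(y',Y_{k+1})F_kG_{k+1}^T .
$$
Their means are $B_4p$, $B_4T$ and $B_4B_4'N$. Let $\Delta=(\Delta_p,\Delta_T,\Delta_N)$ be their deviations from these means. The conditioning of a cell $I$ is measured by
$$
\lambda_I(T)=\min\big\{\|B_2(uT)\|_{L^2(I)}:\ u\text{ a row vector of quadratic polynomials},\ \|u\|_{L^2(I)}=1\big\}.
$$
Here and below, ``quadratic'' means of degree at most two.

Step 0 uses the pilot indices $\mathcal K_0=\{m,\dots,\lfloor\sqrt n\rfloor\}$. The other steps use $\mathcal K_1=\{2\lfloor\sqrt n\rfloor,\dots,n-2\}$.

\begin{description}
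\item[Step 0.] Let $S$ be the union of the $\lceil\kappa/h\rceil$ cells with the largest values of $\lambda_I(\hat T)$.

\item[Step I.] Find the matrix function $\hat M$ on $S\times S$, piecewise quadratic in $y'$, that solves
$$
B_2'(\hat M\hat T)=B'_2\hat N .
$$

\item[Step D.] Let $\mathcal H$ be the space of pairs $z=(P,Q)$ of piecewise quadratic $m\times m$ matrix functions on $S$, with the $L^2$ norm. Define a linear map from $\mathcal H$ to $L^2(S\times S)$ by
$$
\hat{\mathcal L}z=B_2(P\hat M-\hat MQ).
$$
Let $\hat{\mathcal Z}$ be the span of the eigenvectors of $\hat{\mathcal L}^*\hat{\mathcal L}$ for its $m$ smallest eigenvalues. Let $(\hat P_i,\hat Q_i)$, $i=1,\dots,m$, be the elements $(P,Q)$ of $\hat{\mathcal Z}$ such that
\begin{equation}\label{idem}
\int_S\tr\big[(Q^2-Q)Q'\big]\,dy=0\quad\text{for all }(P',Q')\in\hat{\mathcal Z},\qquad \frac12<\frac1{|S|}\int_S\tr Q^2\,dy<\frac32 .
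\end{equation}

\item[Step E.] Define $\hat A_n=(\hat a_{ij})$ by
$$
\hat n_{ij}=\sum_{k\in\mathcal K_1}\ind_S(Y_k)\,\bu_1^T\hat Q_i(Y_k)\hat P_j(Y_k)F_k,\qquad \hat a_{ij}=\frac{\hat n_{ij}}{\sum_l\hat n_{il}} .
$$
\end{description}

If a step is not well defined, for instance if \eqref{idem} does not have exactly $m$ solutions, let $\hat A_n$ be the identity. Step E resembles the transition count of \cite{FRR17,FRR26}, with signed weights in place of restored labels. The only inputs are $m$, $C$, $\kappa$ and $\omega$, and $\omega$ may be drawn from any density.

All statements are up to label swapping. We number the solutions of \eqref{idem} so that $\sum_i\|\hat Q_i-Q_i\|$ is smallest, and arbitrarily when this is undefined.

\subsection{Asymptotic normality: the transition matrix}

\begin{teor}\label{main}
Assume that $\psi^\circ$ satisfies E1--E3, I1--I2 and F1. For almost every $\omega$ there are $\epsilon>0$ and uniformly bounded covariance matrices $\Sigma_n(\psi,S)$ with the following properties.
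\begin{itemize}
\item[i)] $\displaystyle\lim_{x\to\infty}\limsup_{n\to\infty}\sup_{\psi\in\Psi_\epsilon}\Prob_\psi\big(\sqrt n\,|\hat A_n-A|>x\big)=0$.
\item[ii)] For every bounded Lipschitz function $\varphi$,
$$
\sup_{\psi\in\Psi_\epsilon}\E_\psi\Big|\E_\psi\big[\varphi\big(\sqrt n(\hat A_n-A)\big)\,\big|\,S\big]-\int\varphi\,d\mathcal N\big(0,\Sigma_n(\psi,S)\big)\Big|\to0 .
$$
\end{itemize}
\end{teor}

Confidence intervals follow by batching, as in \cite{IM}. Fix $\nu\ge2$ and cut $\mathcal K_1$ into $\nu$ intervals whose lengths differ by at most one. Run Steps I, D and E on each of them, with the same $h$ and $S$. Label each run by matching its $\hat Q_i$ with the nearest ones of the full run. Let $\hat s_{ij}^2$ be the sample variance, with divisor $\nu-1$, of the $\nu$ estimates of $a_{ij}$.

\begin{cor}\label{ci}
In the setting of Theorem \ref{main}, let $0<a^\circ_{ij}<1$. For small $\epsilon$, the law of $\sqrt\nu\,(\hat a_{ij}-a_{ij})/\hat s_{ij}$ converges to Student's law with $\nu-1$ degrees of freedom, uniformly on $\Psi_\epsilon$.
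\end{cor}

These results rest on four lemmas. From now on $\omega$ satisfies the conclusion of Lemma \ref{rank} for $\psi^\circ$, $\epsilon$ is small and $n$ is large. Positive constants $c,c'$ may change from line to line. They, and the $O(\cdot)$ terms, are uniform in $n$, in $\psi\in\Psi_\epsilon$ and in the sets $S$ considered.

\begin{lema}\label{prob}
Let $\xi_k=\xi(Y_{k-m+1:k+2})$, where $\xi$ and $\psi$ may depend on $n$. Suppose that $|\xi_k|\le u(Y_k)+v(Y_k,Y_{k+1})$, where $u$ and $v$ vanish outside $C$ and $C^2$, have $L^2$ norms $O(1)$ and have supremum norms $O(1/h)$.
\begin{itemize}
\item[i)] $|\Cov(\xi_0,\xi_k)|\le c\,\zeta^{|k|/2}$.
\item[ii)] Suppose that $\sum_{k\in\mathbb Z}\Cov(\xi_0,\xi_k)\to v_\infty$. Take $\nu\geq1$ disjoint intervals $\mathcal K$ with lengths between $n/(2\nu)$ and $n$. Then the sums $|\mathcal K|^{-1/2}\sum_{k\in\mathcal K}(\xi_k-\E\xi_k)$ converge jointly to independent $\mathcal N(0,v_\infty)$ variables.
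\item[iii)] If $\sqrt n/2\le|\mathcal K|\le n$, then $\|\Delta\|_\infty\le c\,h^{-1}|\mathcal K|^{-1/2}\log^2n$ with probability tending to $1$, uniformly on $\Psi_\epsilon$.
\end{itemize}
\end{lema}

\begin{lema}\label{pilot}
There is $\tau>0$ such that, with probability tending to $1$ uniformly on $\Psi_\epsilon$, every cell selected in Step 0 has $\lambda_I(T)\ge2\tau$.
\end{lema}

Call a union $S$ of $\lceil\kappa/h\rceil$ cells \emph{admissible} for $\psi$ if $\lambda_I(T)\ge\tau$ on each of them. For such a set put
$$
z_i=(P_i,Q_i),\qquad \mathcal Z=\operatorname{span}(B_2z_1,\dots,B_2z_m)\subset\mathcal H,\qquad \mathcal Lz=B_2(PM-MQ).
$$

\begin{lema}\label{gap}
On an admissible set, $|\Pi^{-1}|\le c$. There is $\gamma>0$, independent of $n$, $\psi$ and the admissible set, such that $\|\mathcal Lz\|\ge\gamma\|z\|$ for all $z\in\mathcal H$ orthogonal to $\mathcal Z$.
\end{lema}

Put $\delta=n^{-3/10}\log^2n$. Then $h^3\le\delta^2=o(n^{-1/2})$.

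\begin{lema}\label{lin}
Let $S$ be admissible and suppose that $\|\Delta\|_\infty\le c\delta$. Then Steps I, D and E are well defined, $\|\hat Q_i-Q_i\|=O(\delta)$, and
$$
\hat A_n=A+\Lambda\Delta+O(\delta^2).
$$
Here $\Lambda$ is a linear map that depends only on $(\psi,h,S)$, and its norm on $L^2$ is $O(1)$.
\end{lema}

\subsection{Lower bound: the regression functions and the noise variance}

The next theorem shows that the neighbourhoods of Theorem \ref{main} are too large for the other parameters to be estimated.

\begin{teor}\label{neg}
Let $\psi^\circ$ satisfy E1--E3 and I2. For every small $\epsilon>0$ there is $t>0$ such that, for every $n$ and every estimator $\hat r$,
$$
\sup_{\psi\in\Psi_\epsilon}\Prob_\psi\Big(\min_i\|\hat r-r_i\|_{L^1(C)}\ge t/2\Big)\ge\frac12 .
$$
If $\Phi^\circ$ has finite variance, then also $\sup_\psi\Prob_\psi(|\hat\sigma^2-\operatorname{Var}e_1|\ge t^2/2)\ge1/2$ for every estimator $\hat\sigma^2$. This supremum is over the $\psi\in\Psi_\epsilon$ with finite noise variance.
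\end{teor}

\section{Discussion, limitations and perspectives}\label{disc}

\paragraph{Why $A$ differs from the noise variance.}
A rapid oscillation of the $r_i$ looks like additional noise, and this is how Theorem \ref{neg} is proved. Such an oscillation changes the apparent transition density within each regime. It leaves the matrix $D$ diagonal, and diagonality is all that \eqref{inter} uses.

\paragraph{Parallel curves.}
Condition F1 excludes Gaussian models in which two curves differ by a constant, such as a pure switching intercept. The equation $PM=MQ$ then has additional solutions and Lemma \ref{gap} fails. We do not know whether Theorem \ref{main} holds there with another estimator.

\paragraph{Smoothness of the noise.}
Three derivatives of $\Phi$ make both the bias $h^3$ and the quadratic remainder $\log^4n/(nh^2)$ smaller than $n^{-1/2}$. We do not claim that this is minimal.

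\paragraph{Efficiency and finite samples.}
The estimator uses only the visits to $S$ and a fixed set of test functions, and no efficiency is claimed. Its rows sum to one, but its entries can be negative. The constants depend on $\omega$, and we have made no numerical study. The smallest asymptotic variance attainable uniformly over $\Psi_\epsilon$ remains to be found.

\section{The proofs}\label{proofs}

We use four facts about piecewise polynomials of degree at most four. The first three follow by rescaling a cell to $[0,1]$. The last holds because a product of two quadratics has degree at most four.
\begin{itemize}
\item[(a)] The projections $B_d$ are bounded in supremum norm, uniformly in $h$.
\item[(b)] A piecewise polynomial satisfies $\|u\|_\infty\le ch^{-1/2}\|u\|$ in one variable and $\|u\|_\infty\le ch^{-1}\|u\|$ in two. This also holds cell by cell.
\item[(c)] On each cell, $\|u-B_du\|_\infty\le ch^3\|u'''\|_\infty$ for $d\ge2$.
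\item[(d)] If $u$ is piecewise quadratic, then $B_2(uv)=B_2(u\,B_4v)$ for every $v\in L^2$.
\end{itemize}

\noindent{\bf Proof of Lemma \ref{mix}.}
We use Harris' theorem in the form of \cite{HM}. Suppose that a kernel satisfies $\mathsf KW\le\varrho W+c$, with $W\ge0$ and $\varrho<1$. Suppose that on $\{W\le R\}$, for some $R>2c/(1-\varrho)$, it dominates $\alpha>0$ times a fixed probability measure. Then it has a unique invariant law $\pi$, and $\|\mathsf K^k(z,\cdot)-\pi\|_{TV}\le c'\zeta^k(1+W(z))$. The constants $c'$ and $\zeta<1$ depend only on $\varrho,c,R,\alpha$, and $\int W\,d\pi\le c/(1-\varrho)$.

The drift argument is in the spirit of \cite{YA}. The Perron root of the matrix $(a^\circ_{ij}\rho_j^s)$ equals $1$ at $s=0$ and has derivative $\sum_j\mu^\circ_j\log\rho_j<0$ there. Fix $s\in(0,1)$ for which it is less than $1$, and let $v$ be a positive right eigenvector. For small $\epsilon$ there is $\varrho<1$ with $\sum_ja_{ij}\rho_j^sv_j\le\varrho v_i$ on $\Psi_\epsilon$. By subadditivity of $x^s$, the function $W(i,y)=v_i|y|^s$ satisfies $\mathsf KW\le\varrho W+c$.

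Choose $k_0$ such that $(A^\circ)^{k_0}$ has positive entries. Then $\mathsf K^{k_0}$ satisfies a drift inequality of the same form, and we fix $R$ accordingly. The $r_i$ are uniformly bounded on compact sets, and $\Phi\ge\Phi^\circ-\epsilon$. So for small $\epsilon$ the kernel $\mathsf K^{k_0}$ dominates, on $\{W\le R\}$, a fixed multiple of the uniform law on $\{1,\dots,m\}\times[-1,1]$. Harris' theorem for $\mathsf K^{k_0}$ gives the two displayed bounds. Integrating the first against $\pi$ bounds the mixing coefficients.

For $\psi,\psi'\in\Psi_\epsilon$ put $\eta=\int\|\mathsf K(z,\cdot)-\mathsf K'(z,\cdot)\|_{TV}\,\pi'(dz)$. For every $l$ we have $\|\pi'\mathsf K^l-\pi'\|_{TV}\le l\eta$ and $\|\pi'\mathsf K^l-\pi\|_{TV}\le c\zeta^l$. Changing the transitions one at a time then gives
\begin{equation}\label{tv}
\|\mathrm{Law}_\psi(Z_{0:k})-\mathrm{Law}_{\psi'}(Z_{0:k})\|_{TV}\le c\zeta^l+(l+k)\eta .
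\end{equation}
Take $\psi'=\psi^\circ$ and let $d(\psi,\psi^\circ)\to0$. The moment bound and uniform convergence give $\|\Phi-\Phi^\circ\|_{L^1}\to0$. Also $r_i\to r_i^\circ$ locally in measure, translation is continuous in $L^1$, and $\pi^\circ$ has a density. Hence $\eta\to0$, and \eqref{tv} gives the last assertion. \cqd

\noindent{\bf Proof of Lemma \ref{rank}.}
For $l\ge0$ and a bounded Borel function $f$ on $\R^l$ (a constant if $l=0$), define the row vector
$$
\pi_f(y)=\Big(\E\big[f(Y_{-l:-1})\,\ind_{\{X_0=i\}}\,\Phi(y-r_i(Y_{-1}))\big]\Big)_{i=1,\dots,m}.
$$
Let $H_l(y)$ be the linear space of these vectors. It contains the vector with $f=1$, whose entries are positive. It is spanned by the countably many $\pi_f(y)$ with $f$ the indicator of a rational box, so it depends measurably on $y$.

For bounded $w$, the Markov property gives $\pi_{f\otimes w}(y')=\int w(y)\pi_f(y)AD(y,y')\,dy$. Since $w$ is arbitrary, for every $y'$,
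\begin{equation}\label{incl}
H_l(y)AD(y,y')\subset H_{l+1}(y')\qquad\text{for almost every }y .
\end{equation}

We show by induction that $\dim H_l\ge l+1$ a.e.\ on $C$, for $l\le m-1$. The case $l=0$ is clear. Suppose that it holds for some $l\le m-2$, but that $\dim H_{l+1}\le l+1$ on a set $S'\subset C$ of positive measure. Since $AD$ is invertible, \eqref{incl} is then an equality a.e.\ on $C\times S'$.

For $y'\in S'$ take a non-zero vector $x(y')$ orthogonal to $H_{l+1}(y')$ whose support is minimal for inclusion. Such a vector is determined by its support up to a scalar. The support has at least two elements, because $H_{l+1}(y')$ contains a positive vector. After shrinking $S'$, the support is a fixed set $J$. Choose $i\ne j$ in $J$.

For almost every $(y,y')\in C\times S'$, the vector $D(y,y')x(y')$ is orthogonal to $H_l(y)A$, and its support $J$ is minimal among such vectors. Its direction therefore depends on $y$ alone. So does the ratio
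$$
\frac{q_i(y,y')\,x_i(y')}{q_j(y,y')\,x_j(y')} .
$$
Thus $q_i/q_j$ factors on $C\times S'$, contrary to F1. This completes the induction.

Fix $y$ such that $H_{m-1}(y)=\R^m$ and the $r_i(y)$ are distinct. A finite signed measure whose Gaussian convolution vanishes is zero. Hence the vectors $\pi_f(y)$ with $f=e^{-|\cdot-x|^2}$, $x\in\R^{m-1}$, span $\R^m$, and $m-1$ of them complete the first row of $\Pi(y)$ to a basis. So $\det\Pi(y)$ is a real-analytic function of $\omega$ that is not identically zero.

The translates $q_j(y,\cdot)$ are linearly independent, as their Fourier transforms near the origin show. The same argument therefore applies to $\det V(y)$. For almost every $y\in C$ we thus have $\det T(y)\ne0$ for almost every $\omega$, and Fubini's theorem concludes. \cqd

\noindent{\bf Proof of Lemma \ref{prob}.}
i) Given $(Z_j)_{j<k}$, the densities of $Y_k$ and $(Y_k,Y_{k+1})$ are at most $c_0$ and $c_0^2$. So $\E[\xi_k^2\mid (Z_j)_{j<k}]\le c$, and $g(z)=\E[\xi_k\mid Z_{k-m+1}=z]$ is bounded by a constant. For $k\ge m+1$, the Markov property and the Cauchy--Schwarz inequality give
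$$
|\Cov(\xi_0,\xi_k)|\le c\,\|\mathsf K^{k-m-1}g-\pi g\|_{L^2(\pi)}\le c'\zeta^{k/2}.
$$
The last step uses Lemma \ref{mix} and the boundedness of $g$. For $0\le k\le m$, use $\E\xi_0^2\le c$. It follows that the sum of the $\xi_k$ over any set of $l$ indices has variance at most $cl$.

For ii) and iii) put $q=\lceil\log^2n\rceil$. Consider at most $n$ sums of the $\xi_k$ over blocks separated by gaps of length at least $q$. By the definition of $\beta$-mixing and induction, their joint law is within $cn\zeta^{q-m-1}=o(1/n)$, in total variation, of the product of their laws. We may therefore treat them as independent.

ii) Cut each interval into blocks of length $\lfloor n^{1/10}\rfloor$, each followed by a gap of length $q$. The indices outside the blocks contribute a variance $o(n)$. Each block sum has variance $n^{1/10}(v_\infty+o(1))$ and is bounded by $cn^{3/10}=o(\sqrt n)$. Lindeberg's theorem applies.

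iii) Cut $\mathcal K$ into blocks of length $q$, and apply Bernstein's inequality to the odd and to the even blocks. With $x=|\mathcal K|^{1/2}\log^2n$,
$$
\Prob\Big(\Big|\sum_{k\in\mathcal K}(\xi_k-\E\xi_k)\Big|>x\Big)\le4\exp\Big(-\frac{c\,x^2}{|\mathcal K|+qx/h}\Big)+o(1/n)=o(1/n),
$$
because $x^2/|\mathcal K|=\log^4n$ and $xh/q\ge cn^{1/20}$.

Expand $\Delta$ in the orthonormal Legendre bases of the cells and of the products of two cells. There are $O(h^{-2})=O(n^{2/5})$ coefficients, and each is a centred average of the type just considered. With probability tending to $1$, all are at most $|\mathcal K|^{-1/2}\log^2n$. The basis functions are $O(1/h)$, and boundedly many are non-zero at any point. \cqd

\noindent{\bf Proof of Lemma \ref{pilot}.}
By (b) and (d), for any matrix functions $T$ and $T'$,
\begin{equation}\label{lip}
|\lambda_I(T)-\lambda_I(T')|\le\frac ch\int_I|T-T'|,\qquad\lambda_I(B_4T)=\lambda_I(T).
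\end{equation}
For a constant matrix, $\lambda_I$ is the smallest singular value $\sigma_{\min}$. By Lemma \ref{rank} we can choose $\tau>0$ such that $\{y\in C:\sigma_{\min}(T^\circ(y))\ge5\tau\}$ has measure greater than $\kappa$.

Let $I(y)$ be the cell of $y$. Comparing with the piecewise constant function $B_0T^\circ$, we get
$$
\int_C\big|\lambda_{I(y)}(T)-\sigma_{\min}(T^\circ(y))\big|\,dy\le c\,\|T-T^\circ\|_{L^1(C)}+c\,\|T^\circ-B_0T^\circ\|_{L^1(C)} .
$$
The first term tends to $0$ with $\epsilon$, by the last assertion of Lemma \ref{mix}. The second tends to $0$ with $h$. By Markov's inequality, at least $\lceil\kappa/h\rceil$ cells have $\lambda_I(T)\ge4\tau$.

On the pilot sample, Lemma \ref{prob} iii) gives $\|\Delta_T\|_\infty\le cn^{-1/20}\log^2n$ with probability tending to $1$. By \eqref{lip}, $|\lambda_I(\hat T)-\lambda_I(T)|\le\tau$ then holds for all cells. The selected cells have $\lambda_I(\hat T)\ge3\tau$, and hence $\lambda_I(T)\ge2\tau$. \cqd

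\noindent{\bf Proof of Lemma \ref{gap}.}
Let $x$ be a unit row vector and let $y$ lie in a cell $I$ of $S$. Taking $u=h^{-1/2}x$ in the definition of $\lambda_I$ gives
$$
\tau\le\sup_I|x\Pi AV|\le c\,(|x\Pi(y)|+h).
$$
Hence $|\Pi^{-1}|\le c$ on $S$ for small $h$.

\textbf{Step 1: a scalar inequality.} We claim that there is $\gamma_0>0$ with the following property, for small $\epsilon$ and $h$. Let $S$ be any union of cells with $|S|\ge\kappa$, and let $\alpha,\beta$ be piecewise quadratic on $S$. Then for all $i,j$,
\begin{equation}\label{scalar}
\big\|B_2\big(\alpha(y)q_j(y,y')-q_i(y,y')\beta(y')\big)\big\|_{L^2(S\times S)}\ge\gamma_0\,(\|\alpha\|^2+\|\beta\|^2)^{1/2},
\end{equation}
provided that $\int_S(\alpha+\beta)=0$ in the case $i=j$.

Suppose not. Then for some fixed $i,j$ there are $\psi_l$ with $d(\psi_l,\psi^\circ)\to0$, widths $h_l\to0$, sets $S_l$, and pairs $(\alpha_l,\beta_l)$ of norm $1$, for which the left side tends to $0$. Extend $\alpha_l$ and $\beta_l$ by zero. Along a subsequence, $\alpha_l$, $\beta_l$ and $\ind_{S_l}$ converge weakly in $L^2(C)$ to $\alpha$, $\beta$ and $\chi$. We have $0\le\chi\le1$ and $\int\chi\ge\kappa$, so $S_\infty=\{\chi>0\}$ has measure at least $\kappa$.

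On $C^2$, the densities $q_{l,j}$ of $\psi_l$ are bounded above and below by positive constants, and they tend to $q^\circ_j$ in $L^2$. Let $u_l,v_l$ be supported in $S_l$ and bounded in $L^2$, with $u_l$ piecewise quadratic. Since $B_2u_l=u_l$,
\begin{equation}\label{test}
\iint u_l(y)v_l(y')\big(\alpha_l(y)q_{l,j}(y,y')-q_{l,i}(y,y')\beta_l(y')\big)\,dy\,dy'\to0 .
\end{equation}

Take first $u_l=\ind_{S_l}B_0u$ and $v_l=\ind_{S_l}v$, with $u$ and $v$ continuous. Then $B_0u\to u$ uniformly, and tensor products of weakly convergent sequences converge weakly in $L^2(C^2)$. As $u$ and $v$ are arbitrary,
$$
\alpha(y)\chi(y')\,q_j^\circ(y,y')=\chi(y)\beta(y')\,q_i^\circ(y,y')\qquad\text{a.e.\ on }C^2 .
$$
Thus $\alpha$ and $\beta$ vanish outside $S_\infty$. On $S_\infty$, either both vanish a.e.\ or both are non-zero a.e. If $i\ne j$, the second case makes $q_i^\circ/q_j^\circ$ factor on $S_\infty\times S_\infty$, contrary to F1. If $i=j$, then $\alpha=\beta=t\chi$ for a constant $t$, and the constraint forces $t=0$.

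So $\alpha=\beta=0$, and $\iint\alpha_l(y)\beta_l(y')q_{l,a}\to0$ for every $a$. Now take $(u_l,v_l)=(\alpha_l,\ind_{S_l})$ and then $(u_l,v_l)=(\ind_{S_l},\beta_l)$ in \eqref{test}. This gives
$$
\iint_{S_l\times S_l}\alpha_l(y)^2q_{l,j}\to0,\qquad\iint_{S_l\times S_l}\beta_l(y')^2q_{l,i}\to0 .
$$
The densities are bounded below and $|S_l|\ge\kappa$, so $\|\alpha_l\|+\|\beta_l\|\to0$. This contradiction proves \eqref{scalar}.

\textbf{Step 2: the matrix inequality.} Let $\bar\Pi$ be constant on each cell and equal to $\Pi$ at its centre, so that $\bar\Pi=\Pi+O(h)$. For $z=(P,Q)\in\mathcal H$, put $\bar P=(\bar\Pi A)^{-1}P\,\bar\Pi A$ and $\bar Q=\bar\Pi^{-1}Q\,\bar\Pi$. These are piecewise quadratic, and in $L^2$
$$
\mathcal Lz=\bar\Pi A\;B_2(\bar PD-D\bar Q)\;\bar\Pi^{-1}+O(h\|z\|).
$$
The $(i,j)$ entry of $\bar PD-D\bar Q$ is $\bar P_{ij}(y)q_j-q_i\bar Q_{ij}(y')$.

Let $\Theta$ be the constant diagonal matrix with entries $\theta_i=(2|S|)^{-1}\int_S(\bar P_{ii}+\bar Q_{ii})$, so that $|\Theta|\le c\|z\|$. Subtracting $\Theta$ from both $\bar P$ and $\bar Q$ does not change $\bar PD-D\bar Q$. Applying \eqref{scalar} to each entry gives
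$$
\|\mathcal Lz\|\ge c\,\|(\bar P-\Theta,\bar Q-\Theta)\|-O(h\|z\|)\ge c'\Big\|z-\sum_i\theta_iB_2z_i\Big\|-O(h\|z\|).
$$
If $z$ is orthogonal to $\mathcal Z$, the last norm is at least $\|z\|$. The result follows for small $h$. \cqd

\noindent{\bf Proof of Lemma \ref{lin}.}
Say that $\hat x$ \emph{expands around} $x$ if $\hat x=x+\Lambda'\Delta+O(\delta^2)$ for some deterministic linear map $\Lambda'$ of norm $O(1)$. Functions are measured in $L^2$. We use two rules.

First, suppose that two or three functions expand, and that they and their centres $x$ are $O(1)$ in supremum norm. Then the integral of their product expands. Indeed, every term containing two deviations is $O(\delta^2)$ by the Cauchy--Schwarz inequality. Second, a $C^2$ function of finitely many expanding numbers expands, if its first two derivatives are $O(1)$ near the centre.

\textbf{Step 1: the kernel $\hat M$.} For matrix functions $u$ on $S\times S$ that are piecewise quadratic in $y'$, put $\mathcal Tu=B'_2(uT)$. This operator acts separately on each row, each value of $y$ and each cell of $y'$. By admissibility, $\mathcal T^{-1}$ has norm at most $1/\tau$ in $L^2$. By (b), it has norm $O(1)$ in supremum norm.

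Let $M_h=B_4B'_2M$. By Lemma \ref{gap}, $M$ and its first three derivatives in $y'$ are bounded on $S\times S$. So (a), (c) and \eqref{iv} give, in supremum norm,
$$
M_h=B_4M+O(h^3),\qquad B_2'\,\E\hat N=B_2'\big((B_4M)T\big)=\mathcal TM_h+O(h^3).
$$
By (d), $B'_2(u\hat T)=\mathcal Tu+B'_2(u\Delta_T)$. For $u=\hat M-M_h$, the equation of Step I therefore reads
$$
\mathcal Tu+B'_2(u\Delta_T)=B_2'(\Delta_N-M_h\Delta_T)+O(h^3).
$$
A Neumann series shows that it has a unique solution, and that in supremum norm
\begin{equation}\label{Mhat}
\hat M=B_4M+M_1+O(\delta^2),\qquad M_1=\mathcal T^{-1}B'_2(\Delta_N-M_h\Delta_T)=O(\delta).
\end{equation}
The linear map $\Delta\mapsto M_1$ has norm $O(1)$ in $L^2$.

\textbf{Step 2: the space $\hat{\mathcal Z}$.} The kernel $B_4M$ need not be close to $M$. By (d), however, replacing $M$ by $B_4M$ does not change $\mathcal L$ on $\mathcal H$. So \eqref{Mhat} gives, in operator norm,
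$$
\hat{\mathcal L}=\mathcal L+\mathcal L_1+O(\delta^2),\qquad\mathcal L_1z=B_2(PM_1-M_1Q),\qquad\|\mathcal L\|=O(1),\qquad\|\mathcal L_1\|=O(\delta).
$$
The $z_i$ have three bounded derivatives on $S$. Hence $\|z_i-B_2z_i\|_\infty=O(h^3)$, and $\mathcal LB_2z_i=O(h^3)$ by \eqref{inter}. Also
$$
\Big|\sum_it_iQ_i\Big|^2\ge\tr\Big[\Big(\sum_it_iQ_i\Big)^2\Big]=|t|^2,
$$
so the Gram matrix of the $B_2z_i$ has a bounded inverse.

Let $\mathcal L_0$ equal $0$ on $\mathcal Z$ and $\mathcal L$ on $\mathcal Z^\perp$. Then $\mathcal L_0=\mathcal L+O(h^3)$. By Lemma \ref{gap}, $\mathcal L_0^*\mathcal L_0$ has the $m$-dimensional kernel $\mathcal Z$, and its other eigenvalues are at least $\gamma^2$. Moreover
$$
\hat{\mathcal L}^*\hat{\mathcal L}=\mathcal L_0^*\mathcal L_0+\mathcal L_0^*\mathcal L_1+\mathcal L_1^*\mathcal L_0+O(\delta^2).
$$
So exactly $m$ eigenvalues of $\hat{\mathcal L}^*\hat{\mathcal L}$ lie inside the circle $|x|=\gamma^2/2$. The orthogonal projection onto $\hat{\mathcal Z}$ is the integral $\hat{\mathcal P}=(2\pi\mathrm i)^{-1}\oint(x-\hat{\mathcal L}^*\hat{\mathcal L})^{-1}dx$ over this circle. On the circle, the resolvent of $\mathcal L_0^*\mathcal L_0$ has norm at most $2/\gamma^2$. Expanding to first order and taking the residue at $0$ gives, for $z\in\mathcal Z$,
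$$
\hat{\mathcal P}z=z-\mathcal L_0^+\mathcal L_1z+O(\delta^2\|z\|).
$$
Here $\mathcal L_0^+$ is the pseudo-inverse, whose norm is at most $1/\gamma$.

Since $B_2z_i$ is bounded in supremum norm, the map $\Delta\mapsto\mathcal L_1B_2z_i$ has norm $O(1)$ in $L^2$. Therefore $\tilde z_i=(\tilde P_i,\tilde Q_i):=\hat{\mathcal P}B_2z_i$ expands around $z_i$, and the $\tilde z_i$ form a basis of $\hat{\mathcal Z}$. By (b), $\|\tilde z_i\|_\infty\le c+ch^{-1/2}\delta=O(1)$.

\textbf{Step 3: the solutions of \eqref{idem}.} For $z=\sum_at_a\tilde z_a$ put $Q_t=\sum_at_a\tilde Q_a$. Then \eqref{idem} says that $\Gamma_1(t)=\dots=\Gamma_m(t)=0$ and $1/2<\Gamma_0(t)<3/2$, where
$$
\Gamma_a(t)=\frac1{|S|}\int_S\tr\big[(Q_t^2-Q_t)\tilde Q_a\big],\qquad\Gamma_0(t)=\frac1{|S|}\int_S\tr Q_t^2 .
$$
We have $Q_a^2=Q_a$, $\tr Q_a=1$, and $Q_aQ_b=0$ for $a\ne b$. By the first rule, the coefficients of the polynomials $\Gamma_a$ and $\Gamma_0$ expand around those of $t_a^2-t_a$ and $|t|^2$.

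The condition on $\Gamma_0$ bounds $t$. The equations then put each $t_a$ within $O(\delta)$ of $0$ or $1$, and the condition on $\Gamma_0$ leaves exactly one coordinate near $1$. So every solution is within $O(\delta)$ of some $\bu_i$.

At $\bu_i$, the Jacobian of $(t_a^2-t_a)_a$ is diagonal with entries $\pm1$. By the implicit function theorem there is exactly one solution near $\bu_i$, and it is a fixed smooth function of the coefficients. Thus \eqref{idem} has exactly $m$ solutions. By the second rule, $(\hat P_i,\hat Q_i)$ expands around $(P_i,Q_i)$. It is also $O(1)$ in supremum norm.

\textbf{Step 4: the counts.} The product $\hat Q_i\hat P_j$ has degree at most four on each cell, so
$$
\frac{\hat n_{ij}}{|\mathcal K_1|}=\int_S\bu_1^T\hat Q_i\hat P_j\,\hat p\,dy .
$$
By (c), $\hat p=p+\Delta_p+O(h^3)$ in supremum norm. By the first rule and \eqref{count}, the integral expands around $a_{ij}\Prob(X_0=i,Y_0\in S)$.

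This probability is bounded below. Under $\psi^\circ$ it is at least $\kappa\min_C\Pi^\circ_{1i}>0$, and Lemma \ref{mix} transfers the bound to $\Psi_\epsilon$. Since $\sum_ja_{ij}=1$, the second rule shows that $\hat a_{ij}$ expands around $a_{ij}$. \cqd

\noindent{\bf Proof of Theorem \ref{main}.}
\textbf{Step 1: a deterministic set $S$.} Let $S$ be admissible for $\psi$. By Lemma \ref{prob} iii), $\|\Delta\|_\infty\le c\delta$ with probability tending to $1$. Lemma \ref{lin} then gives $\hat A_n-A=\Lambda\Delta+o(n^{-1/2})$.

By the Riesz representation, each entry of $\Lambda\Delta$ equals $\langle\phi_1,\Delta_p\rangle+\langle\phi_2,\Delta_T\rangle+\langle\phi_3,\Delta_N\rangle$. The $\phi_a$ are deterministic piecewise polynomials of degree at most four in each variable. Their $L^2$ norms are $O(1)$, so by (b) their supremum norms are $O(1/h)$. The entry is therefore the average over $\mathcal K_1$ of $\xi_k-\E\xi_k$, where
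$$
\xi_k=\phi_1(Y_k)^TF_k+F_k^T\phi_2(Y_k)G_k+F_k^T\phi_3(Y_k,Y_{k+1})G_{k+1}.
$$
This variable satisfies the hypotheses of Lemma \ref{prob}.

Let $\Sigma_n(\psi,S)$ be the long-run covariance matrix of these $m^2$ sequences. It is bounded by Lemma \ref{prob} i). Any sequence of admissible pairs $(\psi_n,S_n)$ has a subsequence along which $\Sigma_n$ converges. Along it, Lemma \ref{prob} ii) and the Cram\'er--Wold device give the corresponding normal limit for $\sqrt n(\hat A_n-A)$. Hence
$$
\E_\psi\,\varphi\big(\sqrt n(\hat A_n-A)\big)-\int\varphi\,d\mathcal N(0,\Sigma_n(\psi,S))\to0
$$
uniformly over admissible pairs.

\textbf{Step 2: the selected set.} Put $\Sigma_n=0$ for non-admissible sets. The observations used in Step 0 and those used afterwards are separated by at least $\lfloor\sqrt n\rfloor-m$ time steps. By Lemma \ref{mix}, their joint law is uniformly $o(1)$, in total variation, from the product of their laws. By Lemma \ref{pilot}, $S$ is admissible with probability tending to $1$. This proves ii). Part i) follows from ii) and the bound on $\Sigma_n$. \cqd

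\noindent{\bf Proof of Corollary \ref{ci}.}
Take $\epsilon$ so small that the preceding results hold on $\Psi_{2\epsilon}$, and that $a_{ij}$ and another entry $a_{ij'}$ of the same row are bounded below there. As in the last proof, it suffices to consider sequences $\psi_n\in\Psi_\epsilon$ and deterministic sets $S_n$ whose cells have $\lambda_I(T)\ge2\tau$. We may assume that the variance given by $\Sigma_n$ to the $(i,j)$ entry converges to some $v_\infty$.

Lemma \ref{lin} applies to each batch, with the same map $\Lambda$. It also shows that the labels of the batches agree with those of the full run, with probability tending to $1$. By Lemma \ref{prob} ii), the batch errors multiplied by $\sqrt{n/\nu}$ converge to independent $\mathcal N(0,v_\infty)$ variables. The error of $\hat a_{ij}$ is the mean of the batch errors up to $o_{\Prob}(n^{-1/2})$. It remains to show that $v_\infty>0$.

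Suppose that $v_\infty=0$, so that $\sqrt n(\hat a_{ij}-a_{ij})\to0$ in probability under $\psi_n$. Obtain $\psi'_n$ from $\psi_n$ by moving the mass $n^{-1/2}$ from $a_{ij'}$ to $a_{ij}$. By \eqref{tv}, the two laws of $Z_{0:m}$ are $o(1)$ apart. Hence the two versions of $\Pi$, of $T$ and of the $Q_i$ are $o(1)$ apart in supremum norm on $S_n$. So $S_n$ is admissible for $\psi_n'$, and the two labellings agree with probability tending to $1$.

If both chains start from the same law, their likelihood ratio is $\prod_{k=1}^na'_{X_{k-1}X_k}/a_{X_{k-1}X_k}$. Its second moment is at most $(1+c/n)^n\le e^c$. Thus an event whose probability vanishes under $\psi_n$ also has vanishing probability under $\psi'_n$. It follows that $\sqrt n(\hat a_{ij}-a'_{ij})\to-1$ in probability under $\psi_n'$. This contradicts the centred normal approximation in Step 1 of the proof of Theorem \ref{main}. \cqd

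\noindent{\bf Proof of Theorem \ref{neg}.}
We hide a random perturbation of the regression functions in the noise, a device familiar from variance estimation \cite{WBCL,SGWH}. Let
$$
\psi_t=(A^\circ,r^\circ,\Phi_t),\qquad\Phi_t=\tfrac12\Phi^\circ(\cdot-t)+\tfrac12\Phi^\circ(\cdot+t).
$$
For $w>0$ and $\varsigma\in\{-1,1\}^{\mathbb Z}$, let $\psi_{w,\varsigma}$ have matrix $A^\circ$, noise density $\Phi^\circ$ and regression functions $r_i^\circ(y)+t\varsigma_{\lfloor y/w\rfloor}$. Choose $t$ so small that all these models lie in $\Psi_\epsilon$ and that $\|r_i^\circ-r_j^\circ\|_{L^1(C)}\ge2t$ for $i\ne j$. Every regression function of $\psi_{w,\varsigma}$ is then at $L^1(C)$ distance at least $t$ from every regression function of $\psi_t$. The noise variances, if finite, differ by $t^2$.

Let $\bar\Prob_w$ be the law of $Y_{0:n}$ under $\psi_{w,\varsigma}$, averaged over independent uniform signs. We claim that, for fixed $n$, $\bar\Prob_w$ tends to $\Prob_{\psi_t}$ in total variation as $w\to0$.

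Start all the processes from one fixed state at time $-l$. By Lemma \ref{mix}, this changes each law of $Y_{0:n}$ by at most $c\zeta^l$. Reveal the sign of an interval $[jw,(j+1)w)$ only when the path first enters it. Until some interval is visited twice, the signs used are independent and uniform, so the path can be coupled to coincide with a path of $\psi_t$. Under $\psi_t$ the values $Y_{-l},\dots,Y_n$ are almost surely distinct. The probability of a repeated visit therefore tends to $0$ with $w$. Letting $w\to0$ and then $l\to\infty$ proves the claim.

Let $\mathcal A$ be the event that the error of the estimator, measured against $\psi_t$, is less than the stated tolerance. On $\mathcal A$, its error against every $\psi_{w,\varsigma}$ is at least that tolerance. The supremum in the theorem is thus at least $\frac12\big(\Prob_{\psi_t}(\mathcal A^c)+\bar\Prob_w(\mathcal A)\big)$, which tends to $1/2$ as $w\to0$. \cqd

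\end{document}
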